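# The Price of Censoring Several Decisions at Once

Claude

*Autonomous unpublished manuscript*

### Minimax Regret Under One-Sided Feedback in Every Dimension

## Abstract

In many repeated decisions, an action reveals the loss of every more cautious action. A bidder learns what any higher bid would have earned, and a screening rule reveals the outcome of any stricter rule. For one scalar decision, this is the one-sided feedback model of Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz, who left its minimax regret undetermined. When $k$ decisions are made together, the actions are only partially ordered, and the problem changes in character.

We determine the minimax regret up to logarithmic factors for every $k$ and every entropy exponent of the policy class. The result covers Lipschitz losses and the discontinuous losses of first-price auctions. For Lipschitz losses without contexts, the regret is of order $\sqrt T$ up to $k=3$ and $T^{(2k-4)/(3k-5)}$ afterwards. For rich policy classes, the second censored decision costs exactly one dimension of context, and later decisions leave the exponent unchanged. Against adaptive competitors, a bidder who sees only winning bids and competes with Lipschitz policies of one feature has regret $\sqrt T$ in one auction, but $T^{2/3}$ in two simultaneous auctions.

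The upper bound uses the sequential inverse-propensity score from monotone missing-data problems, with one stage for each scale of the action space.

## 1 Introduction

### 1.1 From label recovery to censored online learning

Dhama [8] recovers fraud labels that are observed only after passing several selection gates. His estimator writes the label as a telescoping sum of successive predictions. Each increment is divided by the probability of passing the gates needed to observe it.

We apply this idea to adversarial online learning with *one-sided feedback*, where playing $y$ reveals the loss of every $y'\ge y$. Cesa-Bianchi et al. [5] introduced the model for scalar actions. For Lipschitz losses and Lipschitz policies on $[0,1]^d$, $d\ge2$, they proved regret $\tilde O(T^{(d-1/3)/(d+2/3)})$, with no matching lower bound. We find the minimax regret for actions in $[0,1]^k$. The scalar case serves as a baseline, and our main subject is what happens when $k\ge2$.

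### 1.2 The observation pipeline

**Example 1 (Two auctions).** A bidder submits the bids $(0.3,0.5)$ in two first-price auctions. She wins the first item and loses the second to a bid of $0.6$. She can now compute what $(0.4,0.7)$ would have earned. She cannot evaluate $(0.2,0.7)$, because she never saw the competing bid for the first item.

With one decision, any two actions are comparable, so the lower one reveals both losses. With $k$ decisions, a grid of mesh $\delta$ contains about $\delta^{1-k}$ pairwise incomparable actions. The learner can divide its rounds among them, or pay for a low action that reveals many at once. The better choice depends on $\delta$.

### 1.3 Main idea

We approach each action from above through a decreasing sequence of reference points, one for each scale. If one point of the sequence is hidden, so are all later ones. This is monotone missingness, so the sequential score applies. Under this score, the large weights that arise at fine scales multiply only small increments of the loss.

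When losses can jump, a fine-scale increment need not be small. The learner therefore adds gates of its own and sometimes stops at an earlier reference point. The jumps that it avoids in this way pay for the variance that they cause.

### 1.4 Contributions

**1. The minimax exponent.** Let $d$ be the entropy exponent of the policy class. Put $s=d$ for Lipschitz losses and $s=d+1$ for semi-Lipschitz losses. The minimax regret is $T^{\alpha(s,k)}$ up to logarithms (Theorem 5). Some values of $\alpha$ follow.

| | $k=1$, or full information | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $s=0$ | 1/2 | 1/2 | 1/2 | 4/7 | 3/5 |
| $s=1$ | 1/2 | 1/2 | 3/5 | 5/8 | 7/11 |
| $s=2$ | 1/2 | 2/3 | 2/3 | 2/3 | 2/3 |
| $s=3$ | 2/3 | 3/4 | 3/4 | 3/4 | 3/4 |

**2. One learner for all regimes.** A single algorithm attains every exponent against adaptive adversaries (Sections 4–6).

**3. Matching lower bounds.** The exponents cannot be improved for Lipschitz policies against an adaptive adversary. They also cannot be improved for the worst class of given entropy against an oblivious adversary (Section 7).

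**4. Simultaneous auctions.** The separation between one and two decisions occurs in actual first-price auctions (Section 8).

### 1.5 Roadmap

Section 2 reviews earlier work, and Section 3 states the model and the main theorem. Sections 4 and 5 construct the estimator and the learner. Sections 6 and 7 prove the upper and lower bounds. Section 8 treats auctions, and Sections 9 and 10 discuss the results.

## 2 Related Work

**One-sided feedback.** The closest work is [5], from which we take the model and the use of a tree of policy covers. With full information and Lipschitz losses, the rate $T^{(d-1)/d}$ for $d\ge2$ is known [5, 11, 18]. We know of no earlier minimax rate for one-sided feedback with $k\ge2$.

**First-price auctions.** For one item, Han, Weissman and Zhou [9] obtain $\tilde O(\sqrt T)$ regret from winning-bid feedback when competing bids are i.i.d. They estimate the bid distribution interval by interval, which is close in spirit to our score. Han et al. [10] obtain the same rate against adversarial bids with full information. Their observation that the top of an interval is a safe bid underlies our stopping gates. Wang and Jiang [21] describe the combination of adversarial bids and winning-bid feedback as unresolved.

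**Feedback graphs.** Without contexts, discretizing and applying graph-feedback bounds [2] gives $\tilde O(T^{k/(k+1)})$. Occasionally playing the action that reveals everything gives $\tilde O(T^{2/3})$, as in label-efficient prediction [6]. Kocák and Carpentier [13] characterize the tradeoff between such strategies for arbitrary losses on a finite graph. Here the tradeoff is resolved separately at each scale.

**Nested weights and stabilization.** Nested exponential weights, with importance-weighted increments along a tree, appear in Martin et al. [16]. Applied to our grids, their bound pays for all $\delta^{-k}$ cells at a scale and needs the increments to be small. Our offset in the denominator is implicit exploration [14], and its exponential moment bound follows Neu [17]. Refusing to play rarely observed actions goes back to [1, 15].

**Sequential missing data.** The score used in [8] originates with Robins, Rotnitzky and Zhao [20]; see also [4]. The same telescoping form is used in unbiased simulation [19].

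**Lower-bound methods.** We use the change-of-measure and bump constructions of [3, 12]. Hiding one good expert inside one of many two-action problems is a device from bandits with expert advice; see [7].

## 3 Problem Formulation

### 3.1 Actions and observed data

Actions lie in $[0,1]^k$, with the coordinatewise order and the sup norm $\|\cdot\|$. The extreme actions are $\mathbf 0$ and $\mathbf 1$. Each round $t=1,\dots,T$ has three steps.

1. The adversary fixes a context $x_t\in\mathcal X$ and a loss $\ell_t:[0,1]^k\to[0,1]$.
2. The learner sees $x_t$ and draws an action $Y_t$.
3. The learner pays $\ell_t(Y_t)$ and observes $\ell_t(y)$ for every $y\ge Y_t$.

The adversary may randomize. It is *adaptive* if it may use $Y_1,\dots,Y_{t-1}$, and *oblivious* otherwise. Under *full information*, the learner observes all of $\ell_t$.

**Definition 2 (Regret).** For a class $\mathcal F$ of policies $f:\mathcal X\to[0,1]^k$,
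$$
\mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(Y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t))\Big].
$$

### 3.2 Assumptions

**Assumption 3 (Losses).** All losses are of one of two types, indexed by $\beta$.

- *Lipschitz* ($\beta=1$): $|\ell(y)-\ell(y')|\le\|y-y'\|$ for all $y,y'$.
- *Semi-Lipschitz* ($\beta=0$): $\ell(y')\le\ell(y)+\|y-y'\|$ whenever $y\le y'$.

For a semi-Lipschitz loss, raising the action slightly is safe, while lowering it may cause a jump.

**Assumption 4 (Policies).** The class $\mathcal F$ has *entropy exponent* $d\ge0$. That is, its covering numbers in the uniform norm satisfy $\log\mathcal N(\varepsilon)\le C_0\,\varepsilon^{-d}\log(2/\varepsilon)$ for $0<\varepsilon\le1$.

The main example is the class $\mathcal F_{\rm Lip}$ of 1-Lipschitz policies on a metric space whose packing numbers are of exact order $\varepsilon^{-d}$. Rounding a policy's values on a net of $\mathcal X$ verifies the assumption. Such spaces include $[0,1]^d$, and a single point when $d=0$.

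Constants may depend on $k$, $d$ and the constants in these entropy and packing bounds. The notation $\tilde O$ also hides powers of $\log T$.

### 3.3 The minimax exponent

Put $s=d+1-\beta$, and define
$$
\alpha(s,1)=1-\frac1{\max\{s,2\}},\qquad
\alpha(s,k)=\max\Big\{\frac12,\ \frac s{s+1},\ \frac{s+2k-4}{s+3k-5}\Big\}\quad(k\ge2).
$$

**Theorem 5 (Minimax regret).** Fix $k\ge1$, $d\ge0$ and $\beta\in\{0,1\}$, and write $\alpha=\alpha(s,k)$. There is $c>0$ such that the following hold for all sufficiently large $T$.

(i) For every class of entropy exponent $d$, some learner has $\mathrm{Reg}_T=\tilde O(T^\alpha)$ against every adaptive adversary.

(ii) For $\mathcal F_{\rm Lip}$, every learner has $\mathrm{Reg}_T\ge cT^\alpha$ against some adaptive adversary. An oblivious adversary suffices if $k=1$ or $d=0$.

(iii) There is a class of entropy exponent $d$, with $C_0$ independent of $T$, on which every learner has $\mathrm{Reg}_T\ge cT^\alpha$ against some oblivious adversary.

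(iv) Under full information, (i) and (ii) hold for every $k$ with $\alpha(s,1)$ in place of $\alpha$.

In particular, one-sided feedback has the same exponent as full information exactly when $k=1$ or $s+k\le3$.

## 4 The Sequential Loss Estimator

### 4.1 Reference points

Write $\delta_m=2^{-m}$, and let $v^-$ denote the parent of a node $v$.

**Definition 6 (Covering tree).** A covering tree for $\mathcal F$ is a finite rooted tree with all leaves at depth $M$. Each node $v$ assigns a *reference point* $z_v(x)$ to each context, subject to three conditions.

1. The root assigns $\mathbf 1$.
2. If $v$ has depth $m\ge1$, then $z_{v^-}(x)-z_v(x)\in\{0,\delta_m/2,\delta_m\}^k$.
3. Each $f\in\mathcal F$ has a leaf $v$ with $z_v(x)-\delta_M\mathbf 1\le f(x)\le z_v(x)$ for all $x$.

Reference points at depth $m$ lie in the grid $\{\delta_m/2,\delta_m,\dots,1\}^k$. Put $H_m=1+\log(\text{number of nodes at depth }m)$, which is nondecreasing in $m$.

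**Lemma 7 (Existence).** Under Assumption 4, for every $M$ there is a covering tree with $H_m=O(m^2\delta_m^{-d})$.

*Proof.* Give each node $u$ at depth $m-1$ one child for each element $f'$ of a minimal $\delta_m/4$-cover of $\mathcal F$.

Fix a context and a coordinate. The interval $I=[z_u-2\delta_m,z_u]$ has three subintervals of length $\delta_m$, with right endpoints $z_u$, $z_u-\delta_m/2$ and $z_u-\delta_m$. Every subinterval of $I$ of length at most $\delta_m/2$ lies in one of them. Let the child take the right endpoint of one that contains $I\cap[f'-\delta_m/4,f'+\delta_m/4]$.

Given $f$, follow its nearest cover element at each depth. By induction, $z_v-\delta_m\mathbf 1\le f\le z_v$ along this path. The number of nodes at depth $m$ is $\prod_{j\le m}\mathcal N(\delta_j/4)$. ∎

### 4.2 The sequential score

Fix a round and suppress $t$ and $x_t$. Along a path $v_0,\dots,v_M$ from the root to a leaf, define
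$$
\mu_m=\ell(z_{v_m})-\sum_{j=m+1}^M\delta_j .
$$
This is an optimistic prediction of the leaf's loss from the first $m$ stages. The value $\mu_0$ is the same for all paths, and $\mu_M$ is the leaf's loss.

For a node $v$ at depth $m\ge1$, the increment $\mu_m-\mu_{m-1}$ equals
$$
Z_v=\ell(z_v)-\ell(z_{v^-})+\delta_m\in[0,\,2\delta_m^\beta],\tag{1}
$$
where the range follows from Assumption 3.

Let $O_v=\mathbb 1\{Y\le z_v\}$, and let $G(z)=\mathbb P(Y\le z)$ be the propensity of observing $z$, given the past and the context. If $O_v=1$, then $O_{v^-}=1$ and $Z_v$ is observed.

**Definition 8 (Sequential score).** Given offsets $b_m\ge0$, put
$$
\widehat Z_v=\frac{O_vZ_v}{G(z_v)+b_m}.\tag{2}
$$
The estimated loss of the leaf $v_M$ is $\mu_0+\sum_{m=1}^M\widehat Z_{v_m}$.

With $b_m=0$, this is the score of [8] with $M$ gates. The propensities are known, so that score is unbiased for any choice of intermediate predictions. We have used this freedom to make every increment nonnegative.

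### 4.3 Comparison with the naïve estimator

**Example 9 (Two nearby actions).** Let $\ell\equiv1/2$, $G(z_{v^-})=1$ and $G(z_v)=1/2$. Ordinary inverse-propensity weighting estimates $\ell(z_v)-\ell(z_{v^-})$ by $O_v-1/2$. Its variance is $1/4$, however close the two actions are. With $b_m=0$, the sequential estimate $\widehat Z_v-\delta_m$ has variance $\delta_m^2$.

## 5 The Gated Learner

The parameters are a covering tree, an exploration probability $\gamma\in(0,1/2]$, and learning rates $\eta_1,\dots,\eta_M>0$. Put
$$
\lambda_m=\eta_1+\dots+\eta_m,\qquad b_m=2\delta_m^\beta\lambda_m .
$$
By (1), $\lambda_mZ_v\le b_m$ at depth $m$.

### 5.1 Nested weights

Let $L_v$ be the sum of $\widehat Z_v$ over past rounds. Set $\Phi_v=0$ at the leaves. For a node $u$ at depth $m-1$ with set of children $\mathrm{ch}(u)$, set
$$
\Phi_u=-\frac1{\eta_m}\log\Big(\frac1{|\mathrm{ch}(u)|}\sum_{v\in\mathrm{ch}(u)}e^{-\eta_m(L_v+\Phi_v)}\Big),
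\qquad
P(v\mid u)\propto e^{-\eta_m(L_v+\Phi_v)}.\tag{3}
$$
These transition probabilities define a distribution $P$ on paths.

### 5.2 Stopping gates

The learner draws a path from $P$ and walks down it. Gate $m$ lets it pass from $v_{m-1}$ to $v_m$ with probability $p_m(z_{v_m})$. Otherwise the walk stops.

The functions $p_m$ are defined in the order $m=1,\dots,M$. Let $\nu_m(z)$ be the probability that the first $m-1$ gates are passed and $z_{v_m}=z$. Put
$$
Q_m(z)=\gamma+\sum_{i\ge0}\nu_m(z-i\delta_m\mathbf 1),\qquad
p_m(z)=\begin{cases}1-8b_m/Q_m(z)&\text{if }Q_m(z)\ge16b_m,\\0&\text{otherwise.}\end{cases}\tag{4}
$$

### 5.3 Algorithm summary

Start with all $L_v=0$. In each round:

1. Observe the context, and compute (3) and (4).
2. Draw a path and its gates. Let $\tau$ be the number of gates passed.
3. Independently, play $Y=\mathbf 0$ with probability $\gamma$. Otherwise play $Y=z_{v_\tau}$.
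4. Add the estimate (2) to $L_v$ for every non-root node $v$.

**Remark 10 (Running time).** For $\mathcal F_{\rm Lip}$ on $([0,1]^d,\|\cdot\|)$, let a child at depth $m$ choose one step in $\{0,\delta_m/2,\delta_m\}^k$ for each dyadic cube of side $\delta_m/2$. The argument of Lemma 7 shows that this is a covering tree. The children form a product over cubes, so (3) splits into a sum over cubes. At a given context, the reference points then form a Markov chain on the grids. Only the $M$ cubes containing $x_t$ need updating. For fixed $k$ and $d$, and the depth chosen in Section 6.3, the running time is polynomial in $T$.

## 6 Theory

### 6.1 Propensities and potential

Define
$$
A_m=\min\Big\{\frac1\gamma,\ 2k\Big(\frac2{\delta_m}\Big)^{k-1}\log\Big(1+\frac1\gamma\Big)\Big\}.
$$

**Lemma 11 (The gates).** For each depth $m$ and each point $z$ of its grid,
$$
p_m(z)\le\Big(\frac{G(z)}{G(z)+b_m}\Big)^2,\qquad\text{and}\qquad \mathbb P(\tau=m-1)\le16\,b_mA_m .
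$$

*Proof.* **Step 1: Passing.** Assume $p_m(z)>0$, so that $p_m(z)\ge1/2$. Consider a walk that arrives at gate $m$.

If $z_{v_m}=z-i\delta_m\mathbf 1$ with $i\ge1$, then already $z_{v_{m-1}}\le z$. The walk therefore ends at a point $\le z$, whether or not it passes. If $z_{v_m}=z$, it passes with probability at least $1/2$, and then it ends at a point $\le z$. Hence
$$
G(z)\ge\gamma+(1-\gamma)\,\frac{Q_m(z)-\gamma}2\ge\frac{Q_m(z)}4 .
$$
It follows that $(G/(G+b_m))^2\ge1-2b_m/G\ge1-8b_m/Q_m=p_m$.

**Step 2: Stopping.** In both cases of (4), $1-p_m\le16b_m/Q_m$. It therefore suffices to show that $\sum_z\nu_m(z)/Q_m(z)\le A_m$. The bound $1/\gamma$ is immediate.

For the other bound, split the grid into maximal progressions with step $\delta_m\mathbf 1$. The lowest point of each has a coordinate in $\{\delta_m/2,\delta_m\}$, so there are at most $2k(2/\delta_m)^{k-1}$ progressions. Along one of them, $Q_m$ is $\gamma$ plus the running sum of $\nu_m$. Its contribution is thus at most $\int_\gamma^{1+\gamma}du/u=\log(1+1/\gamma)$. ∎

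For nonnegative node values $h=(h_v)$, let $\rho(h)$ be the increase in $\Phi_{\rm root}$ when $h$ is added to $L$. It is nondecreasing in each $h_v$. Below, $\mathbb E_P$ averages over paths with all node values held fixed, and $h_j$ abbreviates $h_{v_j}$.

**Lemma 12 (Growth of the potential).**
$$
\rho(h)\ge\mathbb E_P\sum_{j=1}^Mh_j\Big(1-\sum_{i\le j}\lambda_ih_i\Big).
$$

*Proof.* Let $\rho_u\ge0$ be the increase in $\Phi_u$. It vanishes at the leaves. At depth $m-1$,
$$
\rho_u=-\frac1{\eta_m}\log\sum_vP(v\mid u)\,e^{-\eta_m(h_v+\rho_v)}.
$$
Every bounded random variable $X\ge0$ satisfies
$$
\mathbb EX-\tfrac\eta2\mathbb EX^2\le-\tfrac1\eta\log\mathbb Ee^{-\eta X}\le\mathbb EX .
$$
The right inequality and backward induction give $h_v+\rho_v\le\mathbb E_P[\sum_{j\ge m}h_j\mid v_m=v]$. The left inequality and Jensen's inequality then give
$$
\mathbb E_P\rho_{v_{m-1}}\ge\mathbb E_Ph_m+\mathbb E_P\rho_{v_m}-\frac{\eta_m}2\,\mathbb E_P\Big(\sum_{j\ge m}h_j\Big)^2 .
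$$
Sum over $m$, and use $\frac12(\sum_{j\ge m}h_j)^2\le\sum_{m\le i\le j}h_ih_j$. ∎

### 6.2 The regret bound

**Theorem 13 (Regret of the gated learner).** Let $V_m=\sum_{j=m}^M\delta_j^{1+\beta}A_j$ and $\eta_m=\sqrt{H_m/(32TV_m)}$. Against every adaptive adversary,
$$
\mathrm{Reg}_T\le(\gamma+\delta_M)T+23\sum_{m=1}^M\sqrt{TH_mV_m}.
$$

*Proof.* Let $\mathbb E_t$ condition on the past and on $(x_t,\ell_t)$. Steps 1 and 2 concern a single round.

**Step 1: The learner's loss.** Telescoping gives
$$
\ell(z_{v_\tau})=\mu_0+\sum_{j\le\tau}Z_j+\sum_{j>\tau}\delta_j .
$$
The last sum is at most $2\delta_m$ when $\tau=m-1$. Given the path, $\tau\ge j$ has probability $\pi_j=\prod_{i\le j}p_i(z_{v_i})$. By Lemma 11,
$$
\mathbb E_t\,\ell(Y)\le\gamma+\mu_0+\mathbb E_P\sum_j\pi_jZ_j+32\sum_m\delta_mb_mA_m.\tag{5}
$$

**Step 2: The potential pays for the increments.** Along a path, put
$$
a_j=\frac{b_j}{G(z_{v_j})+b_j},\qquad w_j=\prod_{i<j}(1-a_i).
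$$
Both are determined by the node $v_j$ and do not depend on $Y$. We have $\lambda_j\widehat Z_j\le a_j$ and $\mathbb E_t\widehat Z_j=(1-a_j)Z_j$.

Apply Lemma 12 to $h_j=w_j\widehat Z_j$, which is at most $\widehat Z_j$. Since
$$
1-\sum_{i\le j}\lambda_ih_i\ge1-\sum_{i\le j}w_ia_i=w_{j+1},
$$
monotonicity gives $\rho(\widehat Z)\ge\mathbb E_P\sum_jw_jw_{j+1}\widehat Z_j$. Lemma 11 gives $w_{j+1}^2\ge\pi_j$, and therefore
$$
\mathbb E_t\,\rho(\widehat Z)\ge\mathbb E_P\sum_jw_{j+1}^2Z_j\ge\mathbb E_P\sum_j\pi_jZ_j.\tag{6}
$$

**Step 3: The final potential.** The increases $\rho(\widehat Z)$ over all rounds add up to the final value of $\Phi_{\rm root}$. By (3), $\Phi_u\le L_v+\Phi_v+H_m/\eta_m$ for each child $v$ at depth $m$. Hence every path satisfies
$$
\Phi_{\rm root}\le\sum_m\Big(\sum_t\widehat Z_{t,v_m}+\frac{H_m}{\eta_m}\Big).\tag{7}
$$

**Step 4: Estimation error.** Fix $v$ at depth $m$, and put $\xi=\lambda_mO_vZ_v/G(z_v)$. Since $\lambda_mZ_v\le b_m$,
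$$
\lambda_m\widehat Z_v\le\frac{\xi}{1+\xi}\le\log(1+\xi).
$$
Thus $\mathbb E_te^{\lambda_m\widehat Z_v}\le1+\lambda_mZ_v\le e^{\lambda_mZ_v}$. Iterating over rounds gives $\mathbb E\exp(\lambda_m\sum_t(\widehat Z_{t,v}-Z_{t,v}))\le1$. Sum over the nodes at depth $m$ and apply Jensen's inequality to obtain
$$
\mathbb E\max_{v\text{ at depth }m}\ \sum_t(\widehat Z_{t,v}-Z_{t,v})\le\frac{H_m}{\lambda_m}\le\frac{H_m}{\eta_m}.\tag{8}
$$

**Step 5: Composition.** For $f\in\mathcal F$, take the leaf given by Definition 6. In every round, its path satisfies
$$
\mu_0+\sum_mZ_m=\ell(z_{v_M})\le\ell(f(x))+\delta_M .
$$
Moreover, $32\sum_m\delta_mb_mA_m=64\sum_m\eta_mV_m$. Combining these facts with (5)–(8) yields
$$
\mathrm{Reg}_T\le(\gamma+\delta_M)T+\sum_m\Big(\frac{2H_m}{\eta_m}+64T\eta_mV_m\Big).
$$
For the stated rates, each summand equals $16\sqrt{2TH_mV_m}$, and $16\sqrt2<23$. ∎

### 6.3 The upper bounds in Theorem 5

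Use the tree of Lemma 7. Let $M\ge1$ be the least integer with $\delta_M\le T^{\alpha-1}$, and take $\gamma=\delta_M$. Since $H_m$ is nondecreasing, $H_mV_m\le\sum_jH_j\delta_j^{1+\beta}A_j$. Theorem 13 therefore gives
$$
\mathrm{Reg}_T=\tilde O\big(\gamma T+\sqrt{T\Gamma}\big),\qquad
\Gamma=\max_{\gamma\le\delta\le1}\ \delta^{2-s}\min\{\delta^{1-k},\gamma^{-1}\}.
$$
It remains to check that $\Gamma=O(\gamma^2T)$.

- If $s+k\le3$, then $\Gamma\le1$, and $\gamma\gtrsim T^{-1/2}$.
- If $k=1$ and $s>2$, then $\Gamma\le\gamma^2\gamma^{-s}$, and $\gamma\gtrsim T^{-1/s}$.
- If $k\ge2$ and $s\ge2$, then $\Gamma\le\gamma^2\gamma^{-(s+1)}$, and $\gamma\gtrsim T^{-1/(s+1)}$.
- Otherwise $k\ge2$, $s<2$ and $s+k>3$. The maximum occurs at $\delta=\gamma^{1/(k-1)}$. Then $\Gamma=\gamma^2\gamma^{-(s+3k-5)/(k-1)}$, and $\gamma\gtrsim T^{-(k-1)/(s+3k-5)}$.

This proves (i).

Under full information, omit exploration and set $O_v=G=Q_m=1$. Lemma 11 then holds with $A_m=1$, and Theorem 13 holds with $\gamma=0$. Take $\delta_M\asymp T^{\alpha(s,1)-1}$. The calculation for $k=1$ gives the upper bound in (iv). ∎

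## 7 Minimax Lower Bounds

### 7.1 Hard families

Our hard instances contain $W$ *sites*, each consisting of two nearby actions. A parameter $\theta_i$ determines which action of site $i$ is better. Observing many sites in one round is expensive.

**Definition 14 (Hard family).** Fix $K\ge1$ and $0<r\le1$. An $(r,W)$-family provides, for each $0<\Delta\le r/K$, one-round environments indexed by $\theta\in[-1,1]^W$ with three properties.

**(H1)** The mean loss is $\ell_0+g(y)-\Delta\sum_i\theta_i\varphi_i(y)$, where $\ell_0$ is a constant, $g\ge0$ and $|\varphi_i|\le1$. Site $i$ consists of two actions $y_i^\pm$, at distance at most $r$, with mean losses $\ell_0\mp\Delta\theta_i$.

**(H2)** Each action $y$ *sees* a set $S(y)$ of sites. This set contains every $i$ with $\varphi_i(y)\ne0$, and $|S(y)|\le K(1+Wg(y))$.

**(H3)** The law of the feedback at $y$ is affine in each $\theta_i$, and it does not depend on $\theta_i$ for $i\notin S(y)$. Changing one coordinate of $\theta$ changes this law by at most $\kappa=K\Delta^2/r^{1+\beta}$ in $\chi^2$-divergence.

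**Lemma 15 (Existence of hard families).** The following families exist, with $K$ depending only on $k$.

(a) For both loss types and $r\le1/2$, there is an $(r,1)$-family with $k=1$, even under full information. For $\beta=0$, it consists of single-item auctions.

(b) For both loss types, $k\ge2$ and $r=1/N$ with integer $N\ge2$, there is an $(r,W)$-family under one-sided feedback with $W\asymp r^{1-k}$.

(c) For each $W\ge1$, there is a $(1/(4W),W)$-family of two-item auctions under winning-bid feedback, with $\beta=0$.

Appendix A gives the constructions. A family remains one in any higher dimension, by ignoring the extra coordinates.

Given a family and a number $D\ge1$, both propositions below use
$$
\Delta=\frac1{40K^2}\min\Big\{r,\ \frac1W,\ \sqrt{\frac{r^{1+\beta}WD}T}\Big\}.\tag{9}
$$
We also use the standard inequalities $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

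### 7.2 Lipschitz policies

The first adversary removes the signal from a site as soon as the learner has seen it often.

**Proposition 16 (Adaptive lower bound).** Suppose that $\mathcal X$ has $D$ points at mutual distance at least $r$, and that $DW\le T$. For $\mathcal F_{\rm Lip}$, an adaptive adversary can force $\mathrm{Reg}_T\ge\Delta T/4$. If $W=1$, the adversary is oblivious.

*Proof.* **Step 1: The adversary.** Present each of the $D$ contexts for a block of $n=\lfloor T/D\rfloor\ge W$ rounds. Put $n_0=\lceil4Kn/W\rceil\le5Kn/W$. By (9), $n_0\kappa\le1/(320K^2)$.

At the start of each block, draw independent uniform signs $\sigma_1,\dots,\sigma_W$. Call site $i$ *live* if it has been seen fewer than $n_0$ times in the earlier rounds of the block. Use $\theta_i=\sigma_i$ while the site is live, and $\theta_i=0$ afterwards. If $W=1$, then $n_0>n$, so the adversary never reacts. Leftover rounds repeat the last context with $\theta=0$.

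Let $f_i$ play $y_i^{\sigma_i}$ at each of the $D$ contexts, using the sign of that block. It is 1-Lipschitz on these contexts. It extends to a member of $\mathcal F_{\rm Lip}$ by coordinatewise Lipschitz extension and clipping.

We compare the learner with the average of $f_1,\dots,f_W$. Leftover rounds contribute a nonnegative amount. Fix one block, and let $\Xi=\mathbb E\sum_tg(Y_t)$, summed over that block.

**Step 2: The comparators.** By (H2), the expected fraction of sites seen at least $n_0$ times is at most
$$
\frac{K(n+W\Xi)}{Wn_0}\le\frac14+\frac{W\Xi}{4n}.
$$
Every other site stays live throughout the block. Since $\Delta W\le1$, the comparators' average expected loss is at most $n\ell_0-\frac34\Delta n+\Xi$.

**Step 3: The learner.** Put $X_i=\sum_t\mathbb 1\{i\text{ is live at }t\}\varphi_i(Y_t)$. By (H2), $|X_i|\le n_0$. The learner's expected loss is
$$
n\ell_0+\Xi-\Delta\sum_i\mathbb E[\sigma_iX_i].
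$$
Condition on the earlier blocks and on all signs except $\sigma_i$. Compare the laws of the transcript under $\sigma_i=1$ and $\sigma_i=-1$. The conditional laws of the feedback differ only in rounds when site $i$ is both live and seen. There are at most $n_0$ such rounds.

By the chain rule, the KL divergence is at most $n_0\kappa$. The total variation distance is therefore at most $1/(20K)$, and
$$
\sum_i\mathbb E[\sigma_iX_i]\le\frac{Wn_0}{20K}\le\frac n4 .
$$

**Step 4: Composition.** Each block contributes at least $\Delta n/2$ to the regret, and $Dn\ge T/2$. ∎

### 7.3 Independent and identically distributed data

The second adversary puts signal in one site only. It ties that signal to one of many policies, which makes the site hard to detect.

**Proposition 17 (Oblivious lower bound).** Suppose that $10K\le W\le T$, and that $D=1$ or $D\ge3\log T$. There is a class of at most $W\lceil e^D\rceil$ policies, each taking its values in a single site, on which every learner has $\mathrm{Reg}_T\ge\Delta T/8$ in some i.i.d. environment. For $D=1$, the policies are constant and one context suffices.

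*Proof.* **Step 1: The environments.** If $D=1$, put $J=1$ and $x_t\equiv1$. Otherwise put $J=\lceil e^D\rceil$ and draw $x_t$ uniformly from $\{\pm1\}^J$.

The policies are $f_{i,j}(x)=y_i^{x_j}$. In environment $\mathbb P_{i,j}$, round $t$ uses $\theta_i=x_{t,j}$, and all other coordinates of $\theta$ are zero. Environment $\mathbb P_0$ uses $\theta=0$.

Let $N_i$ count the rounds in which site $i$ is seen. Put $n_0=\lceil4KT/W\rceil\le5KT/W\le T/2$. By (9), $n_0\kappa\le D/320$ and $\kappa\le1/8$.

**Step 2: A neglected site.** The regret under $\mathbb P_0$ is at least $\Xi=\mathbb E_0\sum_tg(Y_t)$, so we may assume $\Xi\le\Delta T$. Then (H2) gives $\sum_i\mathbb E_0N_i\le2KT$. By Markov's inequality, some site $i$ has $\mathbb P_0(N_i<n_0)\ge1/2$. Fix this site.

Let $\widetilde{\mathbb P}_j$ be $\mathbb P_{i,j}$, modified to use $\theta=0$ once site $i$ has been seen $n_0$ times. The modification does not change the probability of $\{N_i<n_0\}$. Let $\widetilde{\mathbb P}$ be the uniform mixture of these laws over $j$.

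**Step 3: The signal is undetectable.** We show that $\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P_0)\le1/8$ for the learner's transcript. If $D=1$, the divergence is at most $n_0\kappa$, which suffices.

Otherwise, let $\omega_t$ be the posterior distribution of $j$ before round $t$. Observing $x_t$ and $Y_t$ does not change it. By affinity, the next feedback under $\widetilde{\mathbb P}$ has the law with $\theta_i=\langle\omega_t,x_t\rangle$, or with $\theta_i=0$ if the signal has been removed. Its $\chi^2$-divergence from the null law is at most $\kappa\langle\omega_t,x_t\rangle^2$. Averaging over the fresh context gives
$$
\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P_0)\le\kappa\sum_t\widetilde{\mathbb E}\|\omega_t\|_2^2 .
$$

Let $\Lambda_j$ be the likelihood ratio of $\widetilde{\mathbb P}_j$ to $\mathbb P_0$ before round $t$. Call a round informative if it is one of the first $n_0$ rounds that see site $i$. By (H3), dividing $\Lambda_j^2$ by $1+\kappa$ for each informative round yields a $\mathbb P_0$-supermartingale. Hence $\mathbb E_0\Lambda_j^2\le e^{n_0\kappa}$.

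The quantity $\widetilde{\mathbb E}\|\omega_t\|_2^2$ is the expected posterior mass of the true index. By Cauchy–Schwarz and $\sum_j\omega_{t,j}^2\le1$,
$$
\widetilde{\mathbb E}\|\omega_t\|_2^2=\frac1J\sum_j\mathbb E_0[\Lambda_j\omega_{t,j}]
\le\frac{e^{n_0\kappa/2}}{\sqrt J}\le e^{-D/3}\le\frac1T .
$$
The divergence is therefore at most $\kappa\le1/8$.

**Step 4: Composition.** By Pinsker's inequality, some $j$ has $\mathbb P_{i,j}(N_i<n_0)\ge1/4$. Relative to $f_{i,j}$, every round has nonnegative mean regret, and a round that does not see site $i$ has mean regret at least $\Delta$. Thus
$$
\mathrm{Reg}_T\ge\Delta\,\mathbb E_{i,j}(T-N_i)\ge\Delta T/8.\qquad∎
$$

### 7.4 The lower bounds in Theorem 5

**One site.** Use Lemma 15(a) and Proposition 16. The choice $r=1/2$, $D=1$ gives regret of order $\sqrt T$.

If $s>2$, take $r\asymp T^{-1/s}$ and $D\asymp r^{-d}$, with the constant in $r$ large enough that $D\le T$. Then $\Delta\asymp r$, so the regret is at least of order $T^{1-1/s}$.

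These bounds hold for every $k$, under full information, against an oblivious adversary. They prove the lower bound in (iv) and the case $k=1$ of (ii).

**Many sites.** Let $k\ge2$ and use Lemma 15(b). Take
$$
r\asymp T^{-1/(s+3k-5)},\qquad D\asymp r^{-d},\qquad W\asymp r^{1-k}.
$$
Since $d+k-1\le s+3k-5$, a large enough constant in $r$ ensures $DW\le T$. Moreover,
$$
\frac{r^{1+\beta}WD}T\asymp r^{3-s-k}\,r^{s+3k-5}=r^{2(k-1)}.
$$
Thus $\Delta\asymp r^{k-1}$, and Proposition 16 gives regret at least of order
$$
Tr^{k-1}\asymp T^{(s+2k-4)/(s+3k-5)}.
$$
Using only two of the coordinates gives $T^{s/(s+1)}$. For $d=0$, Proposition 17 with $D=1$ gives the same bounds with an oblivious adversary. This proves (ii).

**The worst class.** For (iii), use Proposition 17 in the many-site argument. If $d>0$, then $D$ is a positive power of $T$, so its hypotheses hold for large $T$. If $d=0$, take $D=1$. In the one-site argument, keep only the $2^D$ policies on the $D$ contexts that can arise as comparators.

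In each case, the logarithm of the size of the class is $O(r^{-d}+\log(1/r))$. This verifies Assumption 4 for $\varepsilon<2r$. Every policy is within $r$ of a constant, so for $\varepsilon\ge2r$ the class is covered by $O(\varepsilon^{-k})$ constant policies. ∎

## 8 Simultaneous First-Price Auctions

In round $t$, a bidder sees $x_t$ and a monotone valuation $\mathrm{val}_t:2^{[k]}\to[0,1]$ with $\mathrm{val}_t(\emptyset)=0$. Let $\bar y_{t,l}$ be the smallest marginal value of item $l$. Action $y$ submits the bids $\min\{y_l,\bar y_{t,l}\}$, and the same cap applies to the policies. For one item, the cap only forbids bidding above one's value.

The bidder wins item $l$ if her bid is at least the highest competing bid $\zeta_{t,l}$. Her utility $u_t(y)\in[0,1]$ is the value of the bundle won, minus her bids on it. Under *winning-bid feedback*, she learns which items she won, and she learns $\zeta_{t,l}$ for each item she lost.

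**Theorem 18 (One auction versus two).** Let $d\ge1$, and consider $\mathcal F_{\rm Lip}$ against an adaptive adversary. Up to logarithmic factors, the minimax regret is:

(i) $T^{d/(d+1)}$ for any fixed number of items, when all competing bids are revealed;

(ii) $T^{d/(d+1)}$ for one item under winning-bid feedback;

(iii) $T^{(d+1)/(d+2)}$ for any fixed $k\ge2$ under winning-bid feedback.

*Proof.* Let $y\le y'$. Every item won at $y$ is won at $y'$, at an extra cost of at most $\|y-y'\|$. Each newly won item adds at least as much value as it costs. Hence $\ell_t=(1-u_t)/k$ is semi-Lipschitz. Winning-bid feedback at $y$ determines the bundle won at $y'$, and so it determines $\ell_t(y')$.

The upper bounds now follow from Theorem 5 with $s=d+1\ge2$. Here $\alpha(s,k)=s/(s+1)$ for $k\ge2$, because the third term in its definition lies between $2/3$ and $s/(s+1)$.

For the lower bounds in (i) and (ii), apply the one-site argument of Section 7.4 to the auctions of Lemma 15(a). For (iii), apply the many-site argument with $k=2$ to Lemma 15(c). Any further items are given value zero. ∎

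## 9 Discussion

### 9.1 What the results do and do not claim

The exponents are exact, but the logarithmic factors are not. We treat $k$ as fixed, and our constants grow at least exponentially with it.

When $k\ge2$ and $s\ge2$, the upper bound uses only the rounds in which $\mathbf 0$ is played. The content there is the lower bound, which shows that the remaining feedback cannot improve the exponent. When $s<2$, the sequential score gives an exponent strictly below $2/3$ for every $k$.

### 9.2 Future work

**Lipschitz policies against oblivious adversaries.** For $d>0$ and $k\ge2$, our lower bound for $\mathcal F_{\rm Lip}$ uses adaptivity, and our oblivious lower bound uses a different class. We have not determined whether $\mathcal F_{\rm Lip}$ itself is easier against an oblivious adversary.

**Jumps in the other direction.** For reserve prices, lowering the action is the safe direction. This is the semi-Lipschitz condition studied in [5], and Assumption 3 does not cover it.

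## 10 Conclusion

One-sided feedback becomes a monotone missing-data problem once each action is approached through a decreasing sequence of reference points. The sequential score, combined with stopping gates, then attains the minimax exponent in every dimension. Censoring leaves that exponent unchanged when $k=1$ or $s+k\le3$. In every other case, it raises the minimax regret by a power of $T$.

## Appendix A: Construction of the Hard Families

This appendix proves Lemma 15. In each construction, the feedback is a function of finitely many random variables whose joint law is affine in each $\theta_i$. By data processing, it suffices to check the $\chi^2$ bound for those variables.

For part (b), consider the points $a\in r\mathbb Z^k\cap[0,1]^k$ whose coordinates sum to 1. Whenever $a_1/r$ is even and $a_2\ge r$, let $a$ and $a+(r,-r,0,\dots,0)$ form a site. This gives $W\asymp r^{1-k}$ disjoint sites. Call their members *arms*. For distinct arms $a,a'$,
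$$
a'_l\ge a_l+r\quad\text{for some coordinate }l.\tag{10}
$$

### A.1 Lipschitz losses

Put
$$
\psi_a(y)=\Big(1-\frac{2\|y-a\|}r\Big)_+,\qquad
\varphi_i=\psi_{y_i^+}-\psi_{y_i^-},\qquad
g(y)=\frac{(1-\sum_ly_l)_+}{2k}.
$$
For $\Delta\le r/16$, draw independent signs $\xi_i$ with means $8\Delta\theta_i/r$, and let
$$
\ell(y)=\frac14+g(y)-\frac r8\sum_i\xi_i\varphi_i(y).
$$
By (10), the functions $\psi_a$ are positive on disjoint sets. Hence $\ell$ is 1-Lipschitz, takes values in $[0,1]$, and satisfies (H1). Changing $\theta_i$ changes the law of $\xi_i$ by $O(\Delta^2/r^2)$ in $\chi^2$.

Let $S(y)$ contain the sites that have an arm with $a+\frac r2\mathbf 1\ge y$. No other site affects the feedback at $y$, which gives (H3).

For such an arm, the numbers $a_l-y_l+r/2$ are nonnegative and sum to at most $2kg(y)+kr/2$. An arm is determined by $k-1$ of its coordinates. Since $g\le1$ and $k\ge2$,
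$$
|S(y)|\le\big(2kg(y)/r+k/2+1\big)^{k-1}=O(1+Wg(y)).
$$
This is (H2).

For part (a), use the same loss on $[0,1]$, with $g=0$, the single site $\{0,r\}$, and $S(y)=\{1\}$.

### A.2 Semi-Lipschitz losses

Let $\mathcal U$ be the set of actions that are $\ge$ some arm, and put $C_a=(a+[0,r)^k)\cap[0,1]^k$. By (10), an action $y\ge a$ belongs to no box $C_{a'}$ with $a'\ne a$.

Let $\Delta\le r/8$. Independently for each site, mark at most one arm, choosing $y_i^\pm$ with probability $r/4\mp\Delta\theta_i$. Define
$$
\ell(y)=\begin{cases}
1&\text{if }y\notin\mathcal U,\text{ or }y\in C_a\text{ with }a\text{ marked},\\
\|y-a\|&\text{if }y\in C_a\text{ with }a\text{ unmarked},\\
r&\text{otherwise.}
\end{cases}
$$

To check Assumption 3, let $y\le y'$. If $\ell(y)=1$, there is nothing to prove. If $y\in C_a$ with $a$ unmarked, then $\ell(y')=\min\{\|y'-a\|,r\}\le\ell(y)+\|y-y'\|$. In the remaining case, $y'$ also lies in $\mathcal U$ and outside every box, so both losses equal $r$.

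Property (H1) holds with $\ell_0=r/4$ and $\varphi_i(y)=\pm(1-\|y-y_i^\pm\|)$ on the box of $y_i^\pm$. Elsewhere $\varphi_i=0$.

The feedback at an action $y\ge a$ depends only on the site of $a$, so an action in $\mathcal U$ sees one site. An action outside $\mathcal U$ has $g\ge3/4$, and we let it see all $W$ sites. This gives (H2). Each marking probability is at least $r/8$ and changes by at most $2\Delta$, which gives (H3).

### A.3 One auction

Let the item have value 1, and let $r\le1/2$ and $\Delta\le r/12$. Draw $\zeta\in\{0,r,1\}$ with
$$
\mathbb P(\zeta=0)=\frac{1-r}2+\Delta\theta,\qquad
\mathbb P(\zeta\le r)=\frac12-\frac{\Delta\theta}{1-r}.
$$
Put $\varphi(y)=1-y$ on $[0,r)$ and $\varphi(y)=-(1-y)/(1-r)$ on $[r,1]$. The semi-Lipschitz loss $1-u(y)$ has mean
$$
1-\frac{1-r}2|\varphi(y)|-\Delta\theta\varphi(y).
$$
Thus (H1) holds with $y^+=0$ and $y^-=r$, and (H2) holds with $S(y)=\{1\}$. Each atom has mass at least $r/4$ and changes by at most $6\Delta$. This gives (H3), even when $\zeta$ is revealed.

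### A.4 Two auctions

Take the loss to be $1-u$. Let one item be worth $2/3$ and both together be worth 1, so that bids are capped at $1/3$. Put $N=6W$ and
$$
B(j)=\max\Big\{0,\ \frac12-\frac N{6j}\Big\},\qquad j=1,\dots,N.
$$
The competing bids are $B(U_1)$ and $B(U_2)$, for random indices $U_1,U_2\in\{1,\dots,N\}$.

For a capped bid $y_l$, let $q_l=\max\{j:B(j)\le y_l\}$, which is at least $N/3$. Item $l$ is won exactly when $U_l\le q_l$. The feedback is equivalent to $(\max\{U_1,q_1\},\max\{U_2,q_2\})$.

**The law of the indices.** Start with mass $1/N$ at each point $(j,N+1-j)$. For $j=1,\dots,N-1$, subtract $h_j$ at $(j,N+1-j)$ and at $(j+1,N-j)$. Add $h_j$ at $(j,N-j)$ and at $(j+1,N+1-j)$.

If every $h_j$ lies in $[1/(8N),3/(8N)]$, all atoms have mass at least $1/(8N)$. Both marginals remain uniform. The $j$th modification changes the joint distribution function only at $(j,N-j)$. Writing $R=N-q_1-q_2$, we obtain
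$$
\mathbb P(U_1>q_1,\ U_2>q_2)=\frac{R_+}N+h_{q_1}\mathbb 1\{R=0\}.
$$

**The mean loss.** A bundle $I$ has value $(|I|+\mathbb 1\{I\ne\emptyset\})/3$. Bidding $B(q_l)$ costs $q_l/(2N)-1/6$ in expectation. Therefore
$$
\mathbb E[1-u(y)]=\frac12+\frac{|R|}{6N}+\frac{h_{q_1}}3\mathbb 1\{R=0\}+\sum_{l=1}^2\frac{q_l}N\big(y_l-B(q_l)\big).
$$

**The sites.** Group the actions $(B(j),B(N-j))$ with $N/3\le j<2N/3$ into $W$ consecutive pairs. Paired actions are within $3/(2N)=r$ of each other.

For $\Delta\le1/(24N)$, put $h_j=1/(4N)\mp3\Delta\theta_i$ at the index of $y_i^\pm$. Put $h_j=1/(4N)$ at all other indices. Let $\varphi_i(y)=\pm1$ when $y$ has the same $(q_1,q_2)$ as $y_i^\pm$, and $\varphi_i(y)=0$ otherwise. Then (H1) holds with $\ell_0=1/2+1/(12N)$ and $g(y)\ge|R|/(12N)$.

**The feedback.** Its law is determined by the joint distribution function at points $\ge(q_1,q_2)$. It therefore depends on $h_j$ only when $(j,N-j)\ge(q_1,q_2)$. Let $S(y)$ consist of the sites of these indices. There are at most $1+R_+\le1+72Wg(y)$ of them, which gives (H2).

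Changing $\theta_i$ alters at most eight atoms, each by at most $12\Delta$. The $\chi^2$-divergence is thus $O(N\Delta^2)=O(\Delta^2/r)$, which gives (H3). ∎

## Appendix B: Notation

| Symbol | Meaning |
|---|---|
| $k,\ d$ | Action dimension and entropy exponent |
| $\beta,\ s$ | Loss type, and $s=d+1-\beta$ |
| $\delta_m,\ H_m$ | Scale and logarithmic size of depth $m$ |
| $z_v,\ Z_v,\ \widehat Z_v$ | Reference point, increment and estimated increment |
| $G(z)$ | Propensity of observing the loss at $z$ |
| $p_m,\ \tau$ | Passing probability and number of gates passed |
| $\gamma,\ \eta_m,\ b_m$ | Exploration probability, learning rate and offset |
| $r,\ W,\ \Delta$ | Scale, number of sites and signal size of a hard family |

## References

[1] C. Allenberg, P. Auer, L. Györfi and G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT, 2006.

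[2] N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[4] H. Bang and J. Robins. Doubly robust estimation in missing data and causal inference models. *Biometrics*, 2005.

[5] N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017. arXiv:1702.08211.

[6] N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.

[7] Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint, 2025.

[8] G. Dhama. Causal label recovery in payment networks. arXiv preprint, May 2026.

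[9] Y. Han, T. Weissman and Z. Zhou. Optimal no-regret learning in repeated first-price auctions. *Operations Research*, 2025. arXiv:2003.09795.

[10] Y. Han, Z. Zhou, A. Flores, E. Ordentlich and T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.

[11] E. Hazan and N. Megiddo. Online learning with prior knowledge. COLT, 2007.

[12] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NeurIPS, 2004.

[13] T. Kocák and A. Carpentier. Online learning with feedback graphs: The true shape of regret. ICML, 2023.

[14] T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.

[15] T. Lykouris, K. Sridharan and É. Tardos. Small-loss bounds for online learning with partial information. COLT, 2018.

[16] M. Martin, P. Mertikopoulos, T. Rahier and H. Zenati. Nested bandits. ICML, 2022.

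[17] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.

[18] A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 2015.

[19] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[20] J. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 1994.

[21] Y. Wang and J. Jiang. Adaptive bidding policies for first-price auctions with budget constraints under non-stationarity. arXiv:2604.03103, 2026.
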